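# An Elementary Proof of the Representer Theorem for Sparse Radial Basis Function Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shao, Pieper and Tian (2025) solve nonlinear PDEs by minimizing a collocation loss with a total variation penalty over radial basis function (RBF) networks of possibly infinite width. Their representer theorem provides a minimizer whose width is at most the number of linear measurements in the loss. We give a short proof of this theorem, including existence, with the same bound on the width. We minimize over networks of the claimed width, and then show by pruning and the triangle inequality that no measure does better. The proof needs no weak-∗ topology, no extreme points, no separation theorem and no prior existence result for measures.

## 1. Introduction

This note concerns the sparse RBF method of Shao, Pieper and Tian (2025) for the problem

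$$
\mathcal E[u]=0\ \text{ in } D,\qquad \mathcal B[u]=0\ \text{ on }\partial D,
$$

where $D\subset\mathbb R^d$ is open and bounded and, for real-valued functions $E$ and $B$,

$$
\mathcal E[u](x)=E\big(x,u(x),\nabla u(x),\nabla^2u(x)\big),\qquad \mathcal B[u](x)=B\big(x,u(x),\nabla u(x)\big).
$$

The method optimizes the number of neurons along with their weights, so the objective could in principle keep decreasing as the network grows. The representer theorem (Section 2.4 of their paper) rules this out, and it is the result we reprove. Their separate error estimates for the PDE solution are not considered here.

*Structure of this section.* Section 1.1 describes the problem and the idea of the proof, and Section 1.2 compares it with earlier arguments. The hypotheses are in Section 1.3, followed by an outline in Section 1.4.

### 1.1 Summary of approach and contributions

Let $\hat\varphi(x)=(2\pi)^{-d/2}e^{-|x|^2/2}$. Fix $\sigma_{\max}>0$ and the compact set $D_1=\overline{D+B_{\sigma_{\max}}(0)}$. The feature functions are

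$$
\varphi(x;\omega)=\sigma^{s-d}\,\hat\varphi\Big(\frac{x-y}{\sigma}\Big),\qquad \omega=(y,\sigma)\in\Omega:=D_1\times(0,\sigma_{\max}].
$$

Finite networks and integral networks are written as

$$
u_{c,\omega}=\sum_{n=1}^N c_n\varphi(\cdot\,;\omega_n),\qquad u_\mu=\int_\Omega\varphi(\cdot\,;\omega)\,\mathrm d\mu(\omega).
$$

Here $\mu$ belongs to the space $M(\Omega)$ of finite signed Radon measures, with norm $\|\mu\|_{M(\Omega)}=|\mu|(\Omega)$. Given points $x_{1,k}\in D$ and $x_{2,k}\in\partial D$ and positive numbers $w_{1,k},w_{2,k},\lambda$, the empirical loss is

$$
\hat L(u)=\frac12\sum_{k=1}^{K_1}w_{1,k}\,\mathcal E[u](x_{1,k})^2+\frac\lambda2\sum_{k=1}^{K_2}w_{2,k}\,\mathcal B[u](x_{2,k})^2 .
$$

For $\alpha>0$, the training problem and its infinite-width version are

$$
\min_{N,c,\omega}\ \hat L(u_{c,\omega})+\alpha\|c\|_1, \tag{$P_N$}
$$

$$
\min_{\mu\in M(\Omega)}\ \hat J(\mu):=\hat L(u_\mu)+\alpha\|\mu\|_{M(\Omega)}. \tag{$P_\mu$}
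$$

The loss depends on $u$ through finitely many linear measurements, say $\bar N$ of them. The theorem asserts that $(P_\mu)$ has a solution with at most $\bar N$ atoms.

The usual strategy is to produce an optimal measure and then make it sparse. We start instead from the best network of width $\bar N$ and verify that it is optimal among measures. This saves work in three places.

- *Existence is finite-dimensional.* The only existence result used is that a continuous function attains its minimum on a compact subset of Euclidean space.
- *No measure has to be made sparse.* A competing measure is compared with an infimum over finite networks, and we never need that infimum to be attained. The comparison is one application of the triangle inequality.
- *The count is immediate.* The bound $\bar N$ comes from the linear dependence of more than $\bar N$ vectors in $\mathbb R^{\bar N}$. There is no intermediate bound $\bar N+1$ to improve.

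The ingredients are classical, and their sources are given below. Our contribution is an arrangement in which nothing else is required.

### 1.2 Related studies

Sparse solutions of total variation problems with $m$ linear measurements go back to Zuhovickii (1948); see Boyer et al. (2019) for the history. We distinguish three lines of argument.

#### 1.2.1 Extreme points

Shao, Pieper and Tian (2025) obtain a minimizer from the Banach–Alaoglu theorem and fix its measurements to get a convex problem. They find an extreme solution by the Krein–Milman theorem. They then combine a theorem of Boyer et al. (2019), which refines results of Dubins and Klee, with the description of the extreme points of the ball in $M(\Omega)$. Their later paper (Shao, Pieper and Tian, 2026) refers back to this analysis.

Related arguments appear in Fisher and Jerome (1975), Unser, Fageot and Ward (2017), Bredies and Carioni (2020), and Nakhleh and Nowak (2026). For convex losses this approach can also describe the whole solution set, which ours does not attempt. None of its tools is used below.

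#### 1.2.2 Convex hulls and atomic norms

Rosset et al. (2007) obtain $m+1$ atoms from Carathéodory's theorem. As Savarese et al. (2019) note, elimination as in Tibshirani (2013) then gives $m$. Bach (2017, Sections 2.1–2.2) sketches a route to $m$ atoms through weak compactness of measures and Carathéodory's theorem for cones.

A complete proof along these lines must show that an integral of features lies in their convex (or conic) hull itself, and not only in its closure. This requires closedness of the hull, or the theorem of Richter (1957); see also Bayer and Teichmann (2006). Our proof omits this step, together with the existence theory for measures.

We do borrow two ideas from this line of work. Lemma 4 is the familiar elimination step behind Carathéodory's theorem and basic solutions of linear programs. The norm (2.2) is the atomic norm of Chandrasekaran et al. (2012). The inequality (2.4) is the easy half of its identification with a norm defined through measures; compare Siegel and Xu (2023, Lemma 3).

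#### 1.2.3 Discretization and relaxation

The closest arguments in spirit are those that pass from finite networks to measures. Flinth and Weiss (2019) avoid the Krein–Milman theorem and allow nonconvex losses. They establish existence separately, reduce to an equality-constrained problem, and treat that problem by discretization and passage to the limit. Ongie and Parhi (2026) transfer minimizers from parameter space to function space in a general framework based on weak-∗ lower semicontinuous regularization.

We transfer in the same direction, but work in the finite-dimensional space of measurements. There the cost of finite networks is already a norm, so neither a sequence of discretized problems nor a relaxation is needed.

### 1.3 Notation, assumptions and examples

**Assumption 1.** The following conditions hold throughout.

1. The scaling exponent satisfies $s>d+2$.
2. The functions $E(x_{1,k},\cdot)$ and $B(x_{2,k},\cdot)$ are continuous for every $k$.
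3. There are linear differential operators $\mathcal L_E$ and $\mathcal L_B$, of orders at most two and one and with $N_E$ and $N_B$ components, such that
$$
\mathcal E[u](x)=\hat E\big(x,\mathcal L_Eu(x)\big),\qquad \mathcal B[u](x)=\hat B\big(x,\mathcal L_Bu(x)\big)
$$
for some functions $\hat E$ and $\hat B$.

We assume no convexity or differentiability of the loss, and no solvability of the PDE.

**Remark 2.** This is the setting of Shao, Pieper and Tian (2025). They state continuity of $E(x,\cdot)$ and $B(x,\cdot)$ for almost every $x$, and their proof applies it at the collocation points. Condition 2 makes this explicit.

Some condition at these points is necessary. Let $B=0$ and $E(x,\cdot)=0$ for $x\ne x_{1,1}$. Let $E(x_{1,1},u,g,H)$ equal $u$ for $u>0$ and $1$ otherwise. Then $\hat J>0$ everywhere but $\hat J(t\delta_\omega)\to0$ as $t\downarrow0$, so there is no minimizer. Even without condition 2, a finite minimizer exists whenever any minimizer does; see Remark 6.

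Set

$$
\bar N=N_EK_1+N_BK_2,
$$

and collect the values $\mathcal L_Eu(x_{1,k})$ and $\mathcal L_Bu(x_{2,k})$ into a vector $l[u]\in\mathbb R^{\bar N}$. The map $l$ is linear, and condition 3 gives

$$
\hat L(u)=F(l[u]) \tag{1.1}
$$

for a function $F:\mathbb R^{\bar N}\to[0,\infty)$.

**Example.** For $-\Delta u+u^3=f$ with Dirichlet data, take $\mathcal L_Eu=(u,\Delta u)$ and $\mathcal L_Bu=u$. Then $\bar N=2K_1+K_2$.

We will use the triangle inequality for integrals. If $Y$ is a finite-dimensional normed space and $f:\Omega\to Y$ is bounded and Borel, then $\int_\Omega f\,\mathrm d\mu\in Y$ and

$$
\Big\|\int_\Omega f\,\mathrm d\mu\Big\|\le\int_\Omega\|f\|\,\mathrm d|\mu|. \tag{1.2}
$$

For simple functions this is the ordinary triangle inequality, and every such $f$ is a uniform limit of simple functions.

### 1.4 Outline of the paper

Section 2 contains the full proof. Section 3 discusses its scope.

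## 2. Theoretical framework

Section 2.1 expresses the measurements of a network as an integral of vectors in $\mathbb R^{\bar N}$. Section 2.2 proves a pruning lemma for finite sums of these vectors and then the theorem.

### 2.1 Integral neural networks and their measurements

Extend $\varphi$ to the compact set $\overline\Omega=D_1\times[0,\sigma_{\max}]$ by setting $\varphi=0$ when $\sigma=0$. Define

$$
\Phi(\omega)=l[\varphi(\cdot\,;\omega)]\in\mathbb R^{\bar N}.
$$

**Lemma 3.** *For $|\beta|\le2$, the function $\partial_x^\beta\varphi$ is bounded and continuous on $\mathbb R^d\times\overline\Omega$. In particular, $\Phi$ is bounded and continuous. For every $\mu\in M(\Omega)$, we have $u_\mu\in C^2(\mathbb R^d)$ and*

$$
l[u_\mu]=\int_\Omega\Phi\,\mathrm d\mu. \tag{2.1}
$$

*Proof.* For $\sigma>0$,

$$
\partial_x^\beta\varphi(x;\omega)=\sigma^{s-d-|\beta|}\,(\partial^\beta\hat\varphi)\Big(\frac{x-y}\sigma\Big).
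$$

The exponent is positive and $\partial^\beta\hat\varphi$ is bounded. Hence this continuous expression is bounded and tends to zero as $\sigma\to0$, uniformly in $x$ and $y$. The statements about $u_\mu$ follow by differentiating under the integral. ∎

### 2.2 Representer theorem

A *representation* of a vector $b\in\mathbb R^{\bar N}$ is a finite sum $b=\sum_{n=1}^Nc_n\Phi(\omega_n)$ with $c_n\in\mathbb R$ and $\omega_n\in\Omega$. Its *cost* is $\|c\|_1$. By (1.1), the corresponding network $u_{c,\omega}$ has loss $F(b)$.

**Lemma 4 (Pruning).** *Every representation of $b$ can be replaced by one with $\bar N$ terms and no greater cost.*

*Proof.* If $N\le\bar N$, pad the sum with zero coefficients. If $N>\bar N$, choose $z\ne0$ with $\sum_nz_n\Phi(\omega_n)=0$. Then $c+tz$ represents $b$ for every $t\in\mathbb R$.

The function $t\mapsto\|c+tz\|_1$ is continuous, piecewise affine and tends to infinity with $|t|$. It therefore attains its minimum at one of its breakpoints $t=-c_n/z_n$, where $z_n\ne0$. At that point the cost is at most $\|c\|_1$ and the $n$th coefficient vanishes. Delete this term and repeat. ∎

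**Theorem 5 (Representer theorem; Shao, Pieper and Tian, 2025).** *Under Assumption 1, problem $(P_\mu)$ has a global minimizer of the form*

$$
\bar\mu=\sum_{n=1}^Nc_n\delta_{\omega_n},\qquad u_{\bar\mu}=\sum_{n=1}^Nc_n\varphi(\cdot\,;\omega_n),
$$

*with $\omega_n\in\Omega$ and $N\le\bar N=N_EK_1+N_BK_2$. The same network solves $(P_N)$.*

*Proof.* **Step 1: the best network of width $\bar N$.** Consider the function

$$
(c,\omega)\mapsto\hat L(u_{c,\omega})+\alpha\|c\|_1\qquad\text{on }\ \mathbb R^{\bar N}\times\overline\Omega^{\,\bar N}.
$$

It is continuous by Lemma 3 and Assumption 1(2), and it is at least $\alpha\|c\|_1$. Its sublevel sets are thus compact, and it attains a minimum $J_*$. Take a minimizer and discard the neurons with $\sigma_n=0$, which are identically zero. The remaining neurons define $\bar\mu=\sum_{n=1}^Nc_n\delta_{\omega_n}\in M(\Omega)$ with $N\le\bar N$ and $\hat J(\bar\mu)\le J_*$.

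**Step 2: comparison with finite networks.** For $b$ in the subspace $Y=\operatorname{span}\Phi(\Omega)$ of $\mathbb R^{\bar N}$, let

$$
\|b\|_\Phi=\text{the infimum of the costs of all representations of } b. \tag{2.2}
$$

By Lemma 4, each representation of $b$ yields a network of width $\bar N$ with loss $F(b)$ and no greater cost. Taking the infimum over representations gives

$$
J_*\le F(b)+\alpha\|b\|_\Phi\qquad\text{for all } b\in Y. \tag{2.3}
$$

**Step 3: comparison with measures.** Representations can be scaled and concatenated, and $|b|\le(\sup|\Phi|)\,\|b\|_\Phi$. Hence $\|\cdot\|_\Phi$ is a norm on $Y$. The one-term representation shows that $\|\Phi(\omega)\|_\Phi\le1$.

Let $\mu\in M(\Omega)$ and $b=l[u_\mu]$. By (2.1) and (1.2), we have $b\in Y$ and

$$
\|b\|_\Phi\le\int_\Omega\|\Phi(\omega)\|_\Phi\,\mathrm d|\mu|(\omega)\le\|\mu\|_{M(\Omega)}. \tag{2.4}
$$

Together with Step 1 and (2.3), this gives

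$$
\hat J(\bar\mu)\le J_*\le F(b)+\alpha\|b\|_\Phi\le\hat L(u_\mu)+\alpha\|\mu\|_{M(\Omega)}=\hat J(\mu).
$$

So $\bar\mu$ solves $(P_\mu)$. Finally, the objective of $(P_N)$ is at most $J_*$ at the network from Step 1, and by (2.3) it is at least $J_*$ at every finite network. ∎

**Remark 6.** The same proof gives two further statements.

1. The vectors in Lemma 4 all lie in $Y$, so the bound $\bar N$ can be replaced by $\dim Y$.
2. The loss may be $F(l[u])$ for any lower semicontinuous $F:\mathbb R^{\bar N}\to[0,\infty]$, since the sublevel sets in Step 1 remain compact. Given $\mu$, take $F=0$ at $l[u_\mu]$ and $F=\infty$ elsewhere. We recover the classical fact that some measure with at most $\bar N$ atoms has the same measurements as $\mu$ and no greater norm. Thus, even without Assumption 1(2), any minimizer of $(P_\mu)$ can be replaced by one with at most $\bar N$ atoms.

## 3. Conclusion and discussion

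We have derived the representer theorem for sparse RBF networks from a finite-dimensional minimum, a linear dependence and the triangle inequality. Existence of an optimal measure comes out of the same argument, and the nonlinearity of the PDE needs no separate treatment.

The Gaussian enters only through Lemma 3 and its vanishing at $\sigma=0$. The proof therefore applies to other kernels, and to higher-order or nonlocal operators, provided that $F$ is lower semicontinuous, (2.1) holds, and $\Phi$ extends continuously by zero to $\overline\Omega$. It does not explain why the networks computed by Shao, Pieper and Tian (2025) are much narrower than $\bar N$. That would require information about the features and the loss beyond the dimension count used here.
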